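# Fixed-Margin Bayesian Verification of Controllers with a Near-Linear Number of Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** To verify a controller in simulation, one must account for every environment, and environments such as sequences of sensor errors are high-dimensional. We study specifications that are Boolean combinations of $q$ predicates, whose values on a finite set $\mathbb W$ of environments are drawn from a known Gaussian prior. Fix the confidence, and fix the noise level and the margin relative to the largest prior standard deviation. We prove that Thompson sampling through the parse tree decides, up to that margin, whether a counterexample exists after $L\,\mathrm{polylog}(L)$ simulations, where $L=\ln(2q|\mathbb W|)$. This holds for every kernel and every formula. On a grid with a fixed number of values per coordinate, the bound is nearly linear in the dimension. The exponent of $L$ is optimal, and an exponential dependence on the margin is unavoidable. Non-adaptive testing admits no polynomial bound whose degree is independent of the margin. Observing only the value of the specification, or having to exhibit a counterexample, can require exponentially many simulations. The proof rests on a new variance inequality for functions of Gaussian vectors. All guarantees are averages over the prior, and they count simulations rather than computation.

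## I. Introduction

Learned controllers are usually too complex to analyze by hand, so their safety is assessed in a simulator. The simulator has many uncertain inputs, and a single bad combination can cause a failure. Since each run is expensive, the central question is how the number of runs must grow with the number of inputs.

Ghosh et al. [1] proposed to test such systems actively. They model each predicate of a logical specification by a Gaussian process (GP), propagate confidence bounds through the parse tree, and certify safety once the resulting lower bound is positive everywhere. Their analysis assumes a norm bound in a reproducing kernel Hilbert space. The number of simulations is governed by the information capacity of the kernel [2], which can be exponential in the dimension. On an example with 100 sensor readings they tried random embeddings [3] and found that compression degraded the results.

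In this paper we take the GP prior as the probability model, and ask only whether a counterexample exists. We show that, at any fixed margin and confidence, the number of simulations needed is nearly linear in the dimension for every kernel. The Bayesian assumption is essential. Under a norm bound for the identity kernel, any untested environment could be the only one that fails.

Most theory for Bayesian optimization concerns the stronger task of finding a near-optimal point. This includes regret bounds for posterior sampling [4], [5], fast rates in fixed dimension [6], and methods that observe the parts of a composite objective [7], [8]. Certified Lipschitz optimization [9], [10] must also exclude every function consistent with the data. For linear contextual bandits, Kong et al. [11] showed that estimating an optimal value can be cheaper than learning an optimal policy.

The closest result that we know for general Gaussian fields is due to De et al. [12]. They approximate the supremum of a centered field using a fixed subset of its values, whose size they bound by a double exponential in the ratio of Gaussian width to error. At fixed error, our adaptive bound is nearly quadratic in the width. It also allows arbitrary means, noise, and nested minima and maxima.

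Our main tool belongs to the study of superconcentration [13]. For independent inputs, the theorems of Kahn, Kalai and Linial [14] and Talagrand [15] show that substantial variance requires an influential input. Chatterjee [13] and Eldan [16] treat certain correlated fields, including spin glasses. We prove a statement of this kind for arbitrary covariance, in terms of the Gaussian width of the set of gradients, a complexity measure introduced by Eldan [17].

Our contributions are:

- A near-linear bound on the number of simulations needed for fixed-margin Bayesian verification, for every Gaussian prior and specification (Theorem 1).
- A variance inequality based on the overlap of two independent gradients (Theorem 2).
- Lower bounds showing that the exponent is optimal, and that both adaptivity and access to the individual predicates are needed (Theorem 3).

## II. Problem Statement

The closed-loop system is simulated in an environment $w$ from a finite set $\mathbb W$. The resulting trajectory determines real predicates $\mu_1(w),\dots,\mu_q(w)$. One simulation returns all $q$ values, each with independent $\mathcal N(0,\sigma^2)$ noise. We allow $\sigma=0$.

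The specification $\varphi(w)$ is a known function of the predicates. The system is *safe* if
$$\varphi^*=\min_{w\in\mathbb W}\varphi(w)$$
is positive. An environment with $\varphi(w)\le0$ is a *counterexample*.

Given a margin $\epsilon$ and a confidence parameter $\delta$, we want a procedure that gives a wrong answer with probability at most $\delta$ and that stops quickly when $|\varphi^*|\ge\epsilon$. Probabilities are taken over the predicates, the noise, and the procedure's own randomness.

## III. Background

### A. Safety Specification

As in [1], conjunction is interpreted as $\min$, disjunction as $\max$, and negation as a change of sign. After moving negations to the leaves,
$$\varphi(w)=\mathcal T(\mu_1(w),\dots,\mu_q(w)),$$
where the parse tree $\mathcal T$ has inner nodes $\min$ and $\max$ and leaves $\pm\mu_i$. Its size and depth are unrestricted, and predicates may repeat. This covers temporal logic over a finite discrete horizon, with one predicate per atom and time step.

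### B. Gaussian Process

We assume that the variables $\mu_i(w)$ are jointly Gaussian with a known law. Their means and correlations are arbitrary. We choose units so that every prior variance is at most one. Then
$$\mu_i(w)=m_i(w)+\langle v_{i,w},g\rangle,\qquad |v_{i,w}|\le1, \tag{1}$$
where $g$ is a standard Gaussian vector. The *width* of the prior is
$$\Gamma=\max\Big\{1,\ \mathbb E\max_{i,w}|\langle v_{i,w},g\rangle|\Big\}.$$
The standard bound on Gaussian maxima [18] gives
$$\Gamma^2\le 2\ln(2q|\mathbb W|). \tag{2}$$

Regularity removes the dependence on the grid resolution. Suppose that $\mathbb W\subset[0,1]^d$ and $|v_{i,w}-v_{i,w'}|\le H\|w-w'\|_\infty^\alpha$ with $\alpha\in(0,1]$, as holds for squared exponential and Matérn kernels. Dudley's entropy bound [18] then gives
$$\Gamma^2=O\big(\alpha^{-1}d\ln(2+H)+\ln q\big). \tag{3}$$

The value $\varphi^*$ is a 1-Lipschitz function of $g$, so its prior variance is at most one. The prior alone therefore settles instances with a large margin. The problem is to resolve margins below this scale.

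## IV. Active Testing for the Worst-Case Value

Our sampling rule is Thompson sampling [19], [4], applied to the predicates and passed through the parse tree. The stopping rule uses the posterior law of $\varphi^*$.

**Algorithm 1.** Given $\delta\in(0,1/2)$, repeat for $t=0,1,\dots$:

1. Compute the posterior probability $p_t$ that $\varphi^*\le0$. Return *safe* if $p_t\le\delta$, and *unsafe* if $p_t\ge1-\delta$.
2. Draw a joint sample $\tilde\mu_1,\dots,\tilde\mu_q$ from the posterior.
3. Choose $w_{t+1}\in\operatorname{argmin}_w\mathcal T(\tilde\mu_1(w),\dots,\tilde\mu_q(w))$.
4. Simulate $w_{t+1}$ and condition on the measured predicates.

### A. Theoretical Results

For an integer $K\ge2$ and a sufficiently large absolute constant $C$, define
$$N(K)=\Big\lceil(1+\sigma^2)\,\Gamma^2\,2^{CK^3}\,\ln^{8K}(e\Gamma)\Big\rceil .$$

**Theorem 1.** *Let the predicates follow the known prior (1), and let $\mathcal T$ be any parse tree.*

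*(a) After $N(K)$ repetitions of steps 2–4, the posterior mean of $\varphi^*$ has mean squared error at most $2/K$.*

*(b) Algorithm 1 gives a wrong answer with probability at most $\delta$. For $\epsilon\in(0,1]$, let*
$$K=\Big\lceil\frac{32}{\epsilon^{2}}\ln^2\frac{128}{\epsilon^2\delta^2}\Big\rceil .$$
*The probability that $|\varphi^*|\ge\epsilon$ and the algorithm has not stopped within $N(K)$ simulations is at most $\delta$.*

For fixed $\epsilon,\delta,\sigma$, the cost is $\Gamma^2\,\mathrm{polylog}(\Gamma)$. By (2) and (3), this is nearly linear in the dimension and in $\ln q$, and independent of the size of the formula. A posterior is again Gaussian, so the theorem can also be applied after any earlier experiments. The margin and the noise are then measured relative to the largest remaining standard deviation.

The proof tracks the one predicate value that determines $\varphi^*$. Thompson sampling drives down the posterior covariance between this value and its counterpart in an independent posterior draw. The next theorem shows that this forces $\varphi^*$ to concentrate, even if the worst environment remains unknown.

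For a Lipschitz function $F$ of a standard Gaussian vector $g$, let $F_k$ be its Hermite component of degree $k$. With $g'$ an independent copy of $g$, set
$$V_K(F)=\sum_{k=1}^K\mathbb E F_k^2,\qquad R(F)=\mathbb E\langle\nabla F(g),\nabla F(g')\rangle^2 .$$

**Theorem 2.** *Let $\mathcal V$ be a subset of the unit ball of $\mathbb R^D$, and let $\Gamma\ge1$ satisfy $\mathbb E\sup_{v\in\mathcal V}\langle v,g\rangle\le\Gamma$. Let $F$ be Lipschitz with $\nabla F\in\mathcal V$ almost everywhere. For every integer $K\ge2$ and $s\in(0,1/e]$,*
$$\operatorname{Var}F-\frac1{K+1}\ \le\ V_K(F)\ \le\ \frac{R(F)}{s^2}+2^{C_1K^3}\,\Gamma s\ln^{2K}(1/s), \tag{4}$$
*where $C_1$ is an absolute constant.*

**Remark 1.** By (4), $\operatorname{Var}F\to0$ along any sequence with $\Gamma^{2+\eta}R(F)\to0$ for some fixed $\eta>0$. To see this, take $s=R(F)^a$ with $1/(2+\eta)<a<1/2$, and then let $K$ grow. The exponent 2 cannot be lowered, since $F(g)=|g|$ has $\Gamma^2R(F)\le1$ and variance tending to $1/2$. As a check, the normalized Sherrington–Kirkpatrick ground state on $d$ spins has $\Gamma^2=O(d)$ and $R=O(d^{-2})$, so its known superconcentration [20] follows.

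**Remark 2.** The proof of Theorem 1 uses only that $\varphi^*$ is a min–max formula in the variables $\pm\mu_i(w)$. For a general formula, step 3 selects the environment of a leaf that attains the sampled value. The theorem thus also covers quantiles of $\varphi$ over $\mathbb W$, and the question of whether some controller in a finite family is safe in all environments.

## V. Evaluation on Hard Instances

We assess the bound analytically, using priors that isolate each feature of the setting. Observations are noise-free. Algorithms know the prior and may be randomized.

**Theorem 3.** *All priors below have the form (1).*

*(a) There is $c>0$ such that, for every sufficiently small $\epsilon$, there are one-predicate priors with arbitrarily large $\Gamma$ on which any algorithm using at most $\Gamma^2e^{c/\epsilon^2}$ simulations estimates $\varphi^*$ with mean squared error greater than $\epsilon^2$.*

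*In the remaining parts, $\mathbb W=\{\pm1\}^d$ and $d$ is sufficiently large.*

*(b) For each integer $p\ge1$ there is $\epsilon_p>0$ such that, when $p$ divides $d$, some one-predicate prior forces mean squared error at least $\epsilon_p^2$ for every non-adaptive design with at most $\epsilon_pd^p$ points.*

*(c) For some prior and $\varphi=\mu_1\wedge\mu_2$, every algorithm that observes only $\varphi$, at no more than $e^{d/4}$ environments, satisfies*
$$\Pr\big(|\varphi^*|\ge1/2\text{ and no correct answer is given}\big)\ge1/6.$$

*(d) For some one-predicate prior, $\varphi^*\le-1$ with probability $1-o(1)$, but any algorithm using $n$ simulations outputs a counterexample with probability at most $(n+1)e^{-d/2}$.*

In (b)–(d) we have $\Gamma^2=O(d)$. Algorithm 1 therefore decides these instances, at fixed margin and confidence, with $d\,\mathrm{polylog}(d)$ simulations.

Parts (a) and (b) also constrain verification. Suppose that, for every constant shift of the predicate, a test with $n$ simulations fails on the event $|\varphi^*|\ge\epsilon$ with probability at most $\epsilon^6$. Run it for the $O(\epsilon^{-2})$ thresholds spaced $\epsilon$ apart within $1/\epsilon$ of $\mathbb E\varphi^*$. The answers locate $\varphi^*$ to within $O(\epsilon)$, except with probability $O(\epsilon^4)$. Since $\varphi^*$ has Gaussian tails, this gives mean squared error $O(\epsilon^2)$ from $O(n/\epsilon^2)$ simulations.

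## VI. Conclusion

Under a known Gaussian prior, and at fixed margin and confidence, the existence of a counterexample can be decided with a number of simulations nearly linear in the squared width of the prior. Both design choices in [1], active sampling and measuring the predicates separately, are necessary for a bound of this generality.

The result is a scaling law and not a practical budget. For estimation to accuracy $\epsilon$, the cost divided by $\Gamma^2$ lies between $e^{c/\epsilon^2}$ and $e^{O(1/\epsilon^6)}\ln^{O(1/\epsilon^2)}(e\Gamma)$, and we have not closed this gap. Algorithm 1 also minimizes posterior samples globally, which may be computationally hard.

## Appendix: Proofs

### A. Splitting a tensor

We consider tensors with slots $0,1,\dots,k$, each a finite-dimensional Euclidean space. Slot $0$ is auxiliary. An ordinary tensor of order $k$ has a one-dimensional slot $0$.

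Write $[k]=\{1,\dots,k\}$, and let $|S|$ be the Frobenius norm. For $X\subset[k]$, let $\|S\|_X$ be the operator norm of the matrix whose rows are indexed by the slots in $X$ and whose columns are indexed by all other slots. We will repeatedly use one fact: applying a map of norm at most $c$ to slots on one side of this cut multiplies $\|S\|_X$ by at most $c$.

**Definition 1.** A tensor $P$ is *$b$-linked* if there are distinct $i,j\in[k]$ such that $\|P\|_X\le b$ whenever $X\subset[k]$ contains exactly one of $i,j$.

The following lemma is modeled on pendant pairs in graphs, which are two vertices that no cut separates more cheaply than a single-vertex cut [21], [22]. Inequality (5) below plays the role of uncrossing, and is related to operator forms of strong subadditivity [23]. Removing large singular values from Hermite tensors also appears in [24].

**Lemma 1.** *Let $2\le k\le K$ and $s\in(0,1/e]$. Put $\ell=\ln(1/s)$ and $\kappa=2^{K+2}$. Suppose that $|S|\le1$ and $\|S\|_{\{i\}}\le s$ for all $i\in[k]$. Then $S$ is a sum of at most $(5\ell2^K)^{k-2}$ tensors, each of which is $\kappa^{K(k-2)}s$-linked and has Frobenius norm at most one.*

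*Proof.* We use induction on $k$. For $k=2$, the tensor $S$ is itself $s$-linked. Let $k\ge3$.

*Step 1: one removal.* Fix $A\subset[k]$ with $2\le|A|\le k-1$, and fix $\lambda>0$. In the singular value decomposition of $S$ across $A$, let
$$S^{\rm hi}=\sum_a\lambda_a\,x_a\otimes y_a$$
collect the terms with $\lambda_a>\lambda$. The vectors $x_a$ live on the slots $A$, and the vectors $y_a$ on the other slots.

Define $S^\circ=\sum_a\lambda_a\,x_a\otimes e_a$, where the $e_a$ form an orthonormal basis of a new auxiliary slot. This tensor arises from $S$ by a map of norm at most one on the slots outside $A$. Hence $|S^\circ|\le|S|$, and $\|S^\circ\|_X\le\|S\|_X$ for $X\subset A$.

For any tensor $P$ with the same slots as $S^\circ$, let $P^\uparrow$ be its image under the isometry $e_a\mapsto y_a$. Then $(S^\circ)^\uparrow=S^{\rm hi}$ and $|P^\uparrow|=|P|$. For $Y\subset A$ we have $\|P^\uparrow\|_Y=\|P\|_Y$. If $A\setminus Y$ and $Y\setminus A$ are both nonempty, we claim that
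$$\|P^\uparrow\|_Y\le\|P\|_{A\setminus Y}\,\|S\|_{Y\setminus A}/\lambda. \tag{5}$$

To prove this, let $U=\sum_ae_a\otimes y_a$. It arises from $S$ by applying $\sum_a\lambda_a^{-1}e_ax_a^\top$ to the slots $A$, so $\|U\|_{Y\setminus A}\le\|S\|_{Y\setminus A}/\lambda$. Let $Z$ be the set of original slots outside $A\cup Y$, including slot $0$. The matrix of $P^\uparrow$ maps the slots $(A\setminus Y,Z)$ to $(A\cap Y,Y\setminus A)$. It is the composition of two maps, each tensored with an identity:

- $P$, acting from $A\setminus Y$ to $A\cap Y$ and the new slot;
- $U$, acting from the new slot and $Z$ to $Y\setminus A$.

Their norms are $\|P\|_{A\setminus Y}$ and $\|U\|_{Y\setminus A}$, which gives (5).

Say that $Y$ *crosses* $A$ if $A\cap Y$, $A\setminus Y$ and $Y\setminus A$ are all nonempty. In that case, (5) with $P=S^\circ$ yields
$$\|S-S^{\rm hi}\|_Y\le\|S\|_Y+\|S\|_{A\setminus Y}\|S\|_{Y\setminus A}/\lambda. \tag{6}$$
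If $Y$ does not cross $A$, then $\|S-S^{\rm hi}\|_Y\le\|S\|_Y$. Indeed, $S-S^{\rm hi}$ is obtained by an orthogonal projection on the slots $A$, and equally by one on the complementary slots. One of these two groups lies on a single side of the cut $Y$. In particular, a removal increases neither the Frobenius norm nor any single-slot norm.

*Step 2: rounds of removals.* We perform one round for each value $\Lambda=1,\frac34,(\frac34)^2,\dots$ that exceeds $s$. There are at most $5\ell$ rounds. We maintain the following invariant for the current tensor at the start of each round:
$$\|S\|_X\le\Lambda\kappa^{|X|}\qquad\text{for all nonempty }X\subsetneq[k]. \tag{7}$$
It holds initially because $|S|\le1$.

In a round, visit each $A$ with $2\le|A|\le k-1$ once, and replace $S$ by $S-S^{\rm hi}$ using $\lambda=\Lambda\kappa^{|A|}/2$. As long as all norms are within twice the bounds (7), inequality (6) shows that a removal increases a crossing norm $\|S\|_Y$ by at most
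$$8\Lambda\kappa^{|A\setminus Y|+|Y\setminus A|-|A|}=8\Lambda\kappa^{|Y|-2|A\cap Y|}\le8\Lambda\kappa^{|Y|-2}.$$
A round has fewer than $2^K$ removals, and $8\cdot2^K\le\kappa^2/4$. The total increase is therefore at most $\Lambda\kappa^{|Y|}/4$. By induction over the removals, the factor two is never exceeded.

When a set $Y$ with $|Y|\ge2$ is visited, its norm drops to at most $\Lambda\kappa^{|Y|}/2$. It thus ends the round at no more than $\frac34\Lambda\kappa^{|Y|}$. Single-slot norms remain at most $s\le\frac34\Lambda\kappa$. This proves (7) for the next value of $\Lambda$.

After the last round, (7) holds with $\Lambda\le s$. The remainder is therefore $\kappa^Ks$-linked.

*Step 3: the removed parts.* For each removal, apply the induction hypothesis to $S^\circ$, which has $|A|\le k-1$ ordinary slots. It splits into at most $(5\ell2^K)^{k-3}$ pieces $P$, each $\kappa^{K(k-3)}s$-linked through some pair $i,j\in A$. The tensors $P^\uparrow$ sum to $S^{\rm hi}$.

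Suppose that $Y$ contains exactly one of $i,j$. Then so does $A\setminus Y$. If $Y\subset A$, lifting preserves the norm. Otherwise we use (5), where at the time of removal
$$\|S\|_{Y\setminus A}/\lambda\le4\kappa^{|Y\setminus A|-|A|}\le\kappa^K.$$
Hence $P^\uparrow$ is $\kappa^{K(k-2)}s$-linked. The removals and the remainder together number at most $5\ell2^K$, which gives the stated count. ∎

For a tensor $P$ of order $k$, let $P(z_3,\dots,z_k)$ be the matrix obtained by contracting slots $3,\dots,k$ with the given vectors.

**Lemma 2.** *Let $s\in(0,1/e]$, $\ell=\ln(1/s)$ and $b\ge s$. Suppose that $P$ has order $k\ge2$, satisfies $|P|\le1$, and is $b$-linked through the slots $1,2$. For independent standard Gaussian vectors $z_3,\dots,z_k$,*
$$\mathbb E\|P(z_3,\dots,z_k)\|_{\rm op}\le e\,(8\ell)^{(k-2)/2}\,b .$$

*Proof.* Write $\|\cdot\|_{(2p)}$ for the Schatten norm. The noncommutative Khintchine inequality [25] states that, for real matrices $M_a$, independent standard normals $\xi_a$ and an integer $p\ge1$,
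$$\mathbb E\Big\|\sum_a\xi_aM_a\Big\|_{(2p)}^{2p}\le(2p)^p\max\Big\{\operatorname{tr}\Big(\sum_aM_aM_a^\top\Big)^p,\ \operatorname{tr}\Big(\sum_aM_a^\top M_a\Big)^p\Big\}.$$
The two traces correspond to adjoining the index $a$ to the columns or to the rows. Following [26], we apply this to each Gaussian vector in turn and bound each maximum by a sum.

This leaves $2^{k-2}$ deterministic matrices, all of which separate slot 1 from slot 2. Each has operator norm at most $b$ and Frobenius norm at most one. Therefore
$$\mathbb E\|P(z_3,\dots,z_k)\|_{\rm op}^{2p}\le(2p)^{p(k-2)}\,2^{k-2}\,b^{2p-2}.$$
Take $p=\lceil\ell\rceil\le2\ell$ and use $b^{-1/p}\le s^{-1/p}\le e$. ∎

### B. The variance inequality

We first note that, for any square matrix $M$ and standard Gaussian $z$,
$$\mathbb E\sup_{v\in\mathcal V}\langle v,Mz\rangle\le\Gamma\|M\|_{\rm op}. \tag{8}$$
Indeed, if $\|M\|_{\rm op}\le1$ and $z'$ is an independent copy of $z$, then $Mz+(I-MM^\top)^{1/2}z'$ is standard Gaussian. Jensen's inequality in $z'$ gives (8).

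*Proof of Theorem 2.* Let $H_k$ be the Hermite tensors, so that $F_k=\langle T_k,H_k(g)\rangle/k!$ with $T_k=\mathbb E[F(g)H_k(g)]$. Put $S_k=T_k/\sqrt{(k-1)!}$. These tensors are symmetric. Viewing $S_k$ as a matrix with rows indexed by its first slot, orthogonality gives
$$\mathbb EF_k^2=\frac{|S_k|^2}{k},\qquad \Sigma:=\mathbb E\,\nabla F\nabla F^\top=\sum_{k\ge1}S_kS_k^\top .$$
Thus $\sum_k|S_k|^2=\operatorname{tr}\Sigma\le1$, which proves the first inequality in (4). Also $\operatorname{tr}\Sigma^2=R(F)$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $s^2$, and put $S_k'=\Pi^{\otimes k}S_k$. The projection $I-\Pi^{\otimes k}$ is dominated by the sum, over the $k$ slots, of $I-\Pi$ acting on that slot. By symmetry,
$$\sum_{k\ge1}\frac{|S_k|^2-|S_k'|^2}{k}\le\operatorname{tr}\big((I-\Pi)\Sigma\big)\le\frac{R(F)}{s^2}. \tag{9}$$
Moreover, $\Pi S_kS_k^\top\Pi\preceq s^2I$. By symmetry again, $\|S_k'\|_{\{i\}}\le s$ for every slot $i$. In particular, $|S_1'|^2\le s^2\le\Gamma s$.

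Now let $2\le k\le K$. Take independent standard Gaussian vectors $z_2,\dots,z_k$, and put $g=(z_2+\dots+z_k)/\sqrt{k-1}$. Integrating by parts once in each vector gives
$$S_k=\gamma_k\,\mathbb E[\nabla F(g)\otimes z_2\otimes\dots\otimes z_k],\qquad \gamma_k=\Big(\frac{(k-1)^{k-1}}{(k-1)!}\Big)^{1/2}\le e^{k/2}.$$
This holds for polynomials, and extends to $F$ because the Hermite expansion of $\nabla F$ converges in $L^2$.

Split $S_k'$ by Lemma 1. Each piece $P$ is $b$-linked with $b=\kappa^{K^2}s$. Since $S_k$ is symmetric, permuting the slots of $P$ does not change $\langle S_k,P\rangle$. We may therefore assume that the linked pair is $1,2$. Then
$$
\begin{aligned}
\langle S_k,P\rangle&=\gamma_k\,\mathbb E\big\langle\nabla F(g),\,P(z_3,\dots,z_k)z_2\big\rangle\\
&\le\gamma_k\,\mathbb E\sup_{v\in\mathcal V}\big\langle v,\,P(z_3,\dots,z_k)z_2\big\rangle\\
&\le e^{k/2+1}(8\ell)^{(k-2)/2}\,\Gamma b .
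\end{aligned}
$$
The last step uses (8), conditionally on $z_3,\dots,z_k$, followed by Lemma 2. The width enters only once, whatever the degree $k$.

Summing over at most $(5\ell2^K)^{k-2}$ pieces gives
$$|S_k'|^2=\langle S_k,S_k'\rangle\le2^{O(K^3)}\ell^{2K}\Gamma s.$$
Summing over $k\le K$ and adding (9) proves (4). ∎

### C. Convergence proof

Write $\varphi^*=F(g)$ using (1). For the analysis, continue steps 2–4 of Algorithm 1 indefinitely. Given the history after $t$ simulations, $g$ has law $\mathcal N(\hat g_t,B_t)$ with $0\preceq B_t\preceq I$. Define
$$F^{(t)}(z)=F(\hat g_t+B_t^{1/2}z).$$
For standard Gaussian $z$, this variable has the posterior law of $\varphi^*$.

Let $\Omega$ be the set on which distinct affine functions among the $\pm\mu_i(w)$ take distinct values. It is open and has full prior measure, so it almost surely has full posterior measure. Near each point of $\Omega$, the function $F$ agrees with one of these affine functions.

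The gradients of $F^{(t)}$ therefore lie almost everywhere in $\{\pm B_t^{1/2}v_{i,w}\}$. By (8), Theorem 2 applies to $F^{(t)}$ with the same $\Gamma$.

**Lemma 3.** *For every $n$, $\ \sum_{t=0}^{n-1}\mathbb E\,R(F^{(t)})\le1+\sigma^2$.*

*Proof.* Let $\tilde g_t$ be the posterior draw used in step 2, and put $u=\nabla F(g)$ and $\tilde u_t=\nabla F(\tilde g_t)$. The vectors $g$ and $\tilde g_t$ are conditionally independent with the same law. Hence
$$\mathbb E\,R(F^{(t)})=\mathbb E\,(u^\top B_t\tilde u_t)^2 .$$

The sampled value of $\varphi$ at $w_{t+1}$ equals $F(\tilde g_t)$ and is attained by a leaf. Since $\tilde g_t\in\Omega$ almost surely, it follows that $\tilde u_t=\pm v_{i,w_{t+1}}$ for some $i$, however ties are broken.

The simulation measures this predicate, and the other measurements only decrease the covariance further. The Gaussian update formula and $\tilde u_t^\top B_t\tilde u_t\le1$ give
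$$B_{t+1}\preceq B_t-\frac{B_t\tilde u_t\tilde u_t^\top B_t}{1+\sigma^2}.$$
Consequently, $(u^\top B_t\tilde u_t)^2\le(1+\sigma^2)\,u^\top(B_t-B_{t+1})u$. The sum over $t$ telescopes, and $|u|\le1$. ∎

**Lemma 4.** *There is a deterministic $t<N(K)$ with $\mathbb E\,V_K(F^{(t)})\le2^{-K}$.*

*Proof.* By Lemma 3, some $t<N(K)$ has $\mathbb E\,R(F^{(t)})\le(1+\sigma^2)/N(K)$. Put $h=\ln(e\Gamma)$, $A=2^{C_2K^3}h^{4K}$ and $s=1/(\Gamma A)$. Then
$$\ln(1/s)\le h\ln A\le4Kh\,A^{1/(4K)}.$$
The last term of (4) is at most $2^{C_1K^3}(4Kh)^{2K}A^{-1/2}$. This is at most $2^{-K-1}$ for a large absolute constant $C_2$. The other term has expectation at most $(1+\sigma^2)\Gamma^2A^2/N(K)$, which is at most $2^{-K-1}$ if $C\ge2C_2+1$. ∎

*Proof of Theorem 1.* Fix $t$ as in Lemma 4.

(a) By (4), the expected posterior variance at time $t$ is at most $1/(K+1)+2^{-K}\le2/K$. Further observations cannot increase it.

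(b) Whenever the algorithm stops, the conditional probability of a wrong answer is at most $\delta$. This proves the first claim.

For the second claim, fix the history at time $t$ and write $G=F^{(t)}$. Put
$$a=\ln\frac{128}{\epsilon^2\delta^2},\qquad\theta^2=\frac{\epsilon^2}{32a},$$
so that $K\theta^2\ge a$. Let $\bar G(z)=\mathbb E_{z'}G(z\cos\theta+z'\sin\theta)$, where $z'$ is an independent standard Gaussian vector.

We use the rotation argument of Maurey and Pisier [27]. Along the path $z\cos\alpha+z'\sin\alpha$, position and velocity are independent standard Gaussians. Integrating over $\alpha\in[0,\theta]$ and applying Jensen's inequality gives $\mathbb Ee^{r(\bar G-G)}\le e^{r^2\theta^2/2}$ for all real $r$. Hence
$$\Pr(|G-\bar G|\ge\epsilon/4)\le2e^{-a}.$$

The smoothing preserves the mean and multiplies the Hermite component of degree $k$ by $\cos^k\theta$. Thus
$$\operatorname{Var}\bar G\le V_K(G)+e^{-K\theta^2}\le V_K(G)+e^{-a}.$$
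Let $\tau$ be the posterior probability that $\varphi^*$ differs from its posterior mean by at least $\epsilon/2$. Chebyshev's inequality, Lemma 4 and $2^{-K}\le e^{-a}$ give
$$\mathbb E\tau\le2e^{-a}+32\epsilon^{-2}e^{-a}\le\delta^2/2 .$$

Suppose that the algorithm has not stopped by time $t$, so that $\delta<p_t<1-\delta$. If the posterior mean has absolute value at least $\epsilon/2$, then $\tau>\delta$. Otherwise, $|\varphi^*|\ge\epsilon$ implies that $\varphi^*$ is at least $\epsilon/2$ from that mean. The probability in question is therefore at most
$$\Pr(\tau>\delta)+\mathbb E\tau\le\delta/2+\delta^2/2\le\delta. \qquad ∎$$

### D. Lower bounds

*Proof of Theorem 3(a).* Fix a large even integer $J$ and let $d\to\infty$. Let $\mathcal U$ be a finite symmetric set of unit vectors in $\mathbb R^d$ with $\max_{x\in\mathcal U}\langle y,x\rangle\ge(1-1/d)|y|$ for all $y$. On $\mathbb W=[J]\times\mathcal U$, put $\varphi(j,x)=\mu(j,x)=\langle g_j,x\rangle$, where the $g_j$ are independent standard Gaussian vectors. Then $\sqrt d/2\le\Gamma\le2\sqrt d$ for large $d$. In $L^2$,
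$$-\varphi^*=\max_j|g_j|+o(1)=\sqrt d+\max_j\frac{|g_j|^2-d}{2\sqrt d}+o(1).$$

Suppose that the algorithm uses at most $d\sqrt J$ simulations. Orthogonalize its queries within each block $j$. By rotation invariance, we may regard it as reading independent standard normals $\xi_{j,1},\dots,\xi_{j,d}$ in order, at most one per query, with $|g_j|^2=\sum_l\xi_{j,l}^2$. Put $m=\lceil2d/\sqrt J\rceil$ and
$$X_j=\sum_{l\le m}\frac{\xi_{j,l}^2-1}{2\sqrt d},\qquad Z_j=\sum_{l>m}\frac{\xi_{j,l}^2-1}{2\sqrt d}.$$
As $d\to\infty$, these converge with all moments to centered Gaussians of variances $J^{-1/2}$ and $1/2-J^{-1/2}$. Dropping the $X_j$ from the maximum therefore changes it by $O(J^{-1/4}\sqrt{\ln J})+o(1)$ in $L^2$.

At most $J/2$ blocks receive more than $m$ queries. We can only help the algorithm by revealing the first $m$ entries of every block, and all entries of exactly $J/2$ adaptively chosen blocks. Let $M_1$ and $M_2$ be the maxima of $Z_j$ over the chosen and the remaining blocks. Each is a maximum of $J/2$ independent copies of $Z_1$, and $M_2$ is independent of everything revealed. With $M_2'$ an independent copy of $M_2$, every estimator of $\max_jZ_j$ has mean squared error at least
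$$\tfrac12\,\mathbb E\big(\max(M_1,M_2)-\max(M_1,M_2')\big)^2 .$$

Centered Gaussian maxima, multiplied by $\sqrt{\ln J}$, have a nondegenerate Gumbel limit. By Fatou's lemma, the displayed quantity is at least $c_1/\ln J$ for large $J$ and all sufficiently large $d$. This dominates the squared effect of the $X_j$. The mean squared error for $\varphi^*$ is thus at least $c_2/\ln J$, where $c_1,c_2>0$ are absolute constants. Choose the largest even $J$ with $c_2/\ln J>\epsilon^2$, and use $d\sqrt J\ge\Gamma^2\sqrt J/4$. ∎

*Proof of Theorem 3(b).* Write $d=pm$ and $w=(x_1,\dots,x_p)$ with $x_j\in\{\pm1\}^m$. Let $g_1,\dots,g_p\in\mathbb R^m$ and $G\in(\mathbb R^m)^{\otimes p}$ have independent standard normal entries, and let $g$ collect all these entries. With $\eta=1/(30p)$, set $\varphi=\mu=-f$, where
$$f(w)=\sum_j\frac{\langle g_j,x_j\rangle}{\sqrt{2pm}}+\eta\,\frac{\langle G,x_1\otimes\dots\otimes x_p\rangle}{m^{p/2}} .$$
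Let $F=\max f=-\varphi^*$, attained at $(x_1^*,\dots,x_p^*)$. Define
$$Y=m^{-p/2}\langle G,g_1\otimes\dots\otimes g_p\rangle,\qquad a_j=\langle g_j,x_j^*\rangle/m .$$
Integration by parts in $G$ gives $\mathbb E[FY]=\eta\,\mathbb E\prod_ja_j$.

With probability $1-o(1)$, every $\|g_j\|_1$ is at least $0.7m$, and by a union bound the second term of $f$ is everywhere at most $2\eta\sqrt{pm}$ in absolute value. On this event, comparison with the point $x_j=\operatorname{sign}(g_j)$ gives
$$\sum_j\big(\|g_j\|_1/m-a_j\big)\le4\sqrt2\,\eta p<1/5.$$
Each summand is nonnegative, so every $a_j\ge1/2$. Since $\mathbb E\prod_ja_j^2\le\prod_j\mathbb E|g_j|^2/m=1$, the exceptional event contributes $o(1)$. Hence $\mathbb E[FY]\ge\eta2^{-p-1}$ for large $m$.

Fix a non-adaptive design of $n$ points, conditioning on any randomization. Its data are equivalent to $Qg$, for a fixed orthogonal projection $Q$ of rank at most $n$. We can write $Y=\langle S,H_{p+1}(g)\rangle$, where $S$ is the unsymmetrized coefficient tensor with the index of $G$ in its first slot. It satisfies $\|S\|_{\{1\}}=m^{-p/2}$. Conditioning on $Qg$ replaces $S$ by $Q^{\otimes(p+1)}S$, so
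$$\big\|\mathbb E[Y\mid Qg]\big\|_{L^2}^2\le(p+1)!\,|Q^{\otimes(p+1)}S|^2\le(p+1)!\,n/m^p .$$
Using $\mathbb EY=0$, $\mathbb EY^2=1$ and $\operatorname{Var}F\le1$, we obtain
$$\big\|F-\mathbb E[F\mid Qg]\big\|_{L^2}\ge\mathbb E\big[(F-\mathbb E[F\mid Qg])Y\big]\ge\eta2^{-p-1}-\sqrt{(p+1)!\,n/m^p}.$$
The claim follows for sufficiently small $\epsilon_p$. ∎

*Proof of Theorem 3(c).* Let $\mu_1\equiv1$ and $\mu_2(w)=\sqrt{2d/\pi}-\langle g,w\rangle/\sqrt d$. Then $\min_w\mu_2(w)=\sqrt{2d/\pi}-\|g\|_1/\sqrt d$, which converges in law to $\mathcal N(0,1-2/\pi)$. Each of the events $\varphi^*\ge1/2$ and $\varphi^*\le-1/2$ thus has limiting probability above $1/5$.

Fix the algorithm's randomness, and consider the environments it queries when every observation equals 1. For large $d$, each of them has $\mu_2(w)<1$ with probability at most $e^{-0.3d}$. With probability $1-o(1)$, the algorithm therefore sees only ones and behaves in one fixed way. That behavior fails on at least one of the two events. ∎

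*Proof of Theorem 3(d).* Let the values $\varphi(w)=\mu(w)$ be independent with law $\mathcal N(\sqrt d,1)$. Each is at most $-1$ with probability $e^{-d/2-o(d)}$. Since $\ln2>1/2$, some value is at most $-1$ with probability $1-o(1)$. Each untested environment is a counterexample with conditional probability at most $e^{-d/2}$. A union bound over the $n$ queries and the output completes the proof. ∎
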